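# The Price of Spread in Sum-of-Squares Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Bakshi and Kothari cluster a mixture of $k$ separated Gaussians by giving a sum-of-squares (SoS) proof that a Gaussian-looking subset of the sample cannot meet two clusters substantially. For $k\ge3$ their proof has degree $O(\log\kappa)$, where the *spread* $\kappa$ is the largest ratio between the variances of two components in a common direction. Polynomial-time algorithms avoid this factor by recursion. We ask whether it is necessary, and show that it is.

On an outlier-free sample of size $n$ from three Gaussians in any dimension $d$, their outlier-robust relaxation needs degree $\Omega(\min\{\log\kappa,\,n/\mathrm{poly}(d)\})$. Adding constraints does not help. A logarithmic lower bound holds for every outlier-robust relaxation that examines finitely many moments of the subset and whose auxiliary variables stay bounded as a covariance becomes singular. It holds even if the subset must have exactly Gaussian moments.

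On the line, we also show that the intersection bound can require degree $\Omega(n)$ while its negation has a refutation of constant degree. There, a single unbounded auxiliary variable removes the dependence on $\kappa$.

## 1 Introduction

The SoS method turns proofs of identifiability into algorithms. For clustering, one writes constraints on Boolean variables $w_1,\dots,w_n$ saying that the selected sample points resemble one component. If the true clusters are $C_1,\dots,C_k$, one then looks for a low-degree proof of a *simultaneous intersection bound*
$$w(C_r)\,w(C_{r'})\le\delta\quad(r\ne r'),\qquad\text{where } w(C_r)=\frac kn\sum_{i\in C_r}w_i .$$
A proof of degree $t$ lets one read off all the clusters from a single semidefinite program of size $n^{O(t)}$. This plan was carried out for spherical mixtures in [HL18, KSS18].

Bakshi and Kothari [BK20] extended it to arbitrary covariances using certifiable anti-concentration [KKK19, RY20]. Their degree is constant for $k=2$. For $k\ge3$ it is proportional to the logarithm of the spread
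$$\kappa=\max_{r,r'}\ \sup_v\ \frac{v^\top\Sigma_rv}{v^\top\Sigma_{r'}v}.$$
The logarithm comes from simulating an argument with two cases by a polynomial approximation to a threshold. Bakshi and Kothari observe, as a curiosity of proof complexity, that *verifying* a proposed cluster needs only constant degree. They reach polynomial time by combining verification with recursive partial clustering. Later algorithms for non-spherical problems also proceed in stages [BDJ+22, IK22, ABB+24].

**Is the logarithm real?** One would expect it to be an artifact. The statement to be proved has a short ordinary proof, and increasing the spread can make the clusters easier to tell apart. We show that the logarithm is nevertheless necessary, on mixtures that can be clustered by thresholding the absolute value of one coordinate. Informally, SoS of degree $t$ resolves only $O(t)$ bits below the scale of the widest component.

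**Techniques.** A set that mixes two narrow clusters violates the constraints by an amount that is tiny on the scale of a wide cluster. We hide this violation behind a family of solutions near the wide cluster. To handle arbitrary constraints and auxiliary variables, we use Grigoriev's knapsack functional to make the moments of the selected set exactly Gaussian. Positivity then reduces to extrapolating a polynomial along a curve.

### 1.1 Our Results

Write $N_\lambda=\mathcal N(0,\mathrm{diag}(\lambda^2,1,\dots,1))$. A *sample* consists of clusters $C_1,\dots,C_k$, each with $n/k$ independent points from its component. All our inputs are uncorrupted samples.

**The relaxation of Bakshi and Kothari.** Let $\mathcal A_{rob}$ be the system of [BK20, Section 5], with outlier parameter $\varepsilon$ and anti-concentration parameter $\delta$. On a large enough sample from a sufficiently separated mixture, it derives
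$$\sum_{r\ne r'}w(C_r)w(C_{r'})\le O(k\varepsilon+k^2\delta^{1/3})$$
in degree $O_{k,\delta}(\log\kappa)$ [BK20, Lemma 5.4]. This degree is optimal.

**Theorem 1.1 (Main Result).** *Fix $k\ge3$, $\varepsilon\in(0,1/4)$ and the other parameters of $\mathcal A_{rob}$. There are $c,C>0$ such that the following holds for all $d,n$ and $\kappa>1$. Consider the mixture of spread $\kappa$ with components $N_{\sigma_r}$, where $\sigma_r=\kappa^{-(k-r)/(2k-2)}$. With probability at least $0.99$ over the sample, for every integer*
$$2\le t\le c\min\{\log\kappa,\ n/d^{C}\}$$
*there is a degree-$2t$ pseudo-expectation satisfying $\mathcal A_{rob}$ such that*
$$\tilde{\mathbb E}\,[w(C_r)w(C_{r'})]\ \ge\ \frac{1-4\varepsilon}{(k-1)^2}\qquad\text{for all distinct }r,r'<k. \tag{1.1}$$

**Discussion.** A uniformly random set of $n/k$ points from $C_1\cup\dots\cup C_{k-1}$ gives the value $(k-1)^{-2}$, up to $O(1/n)$. So the relaxation misses the distinction between $k-1$ of the $k$ clusters. The pseudo-expectation can also be made nearly optimal for the objective used in [BK20] (Remark 5.6).

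*Dependence on $n$.* More samples do not help. When $\kappa=2^n$, the necessary degree is $n/\mathrm{poly}(d)$.

*Dependence on $k$.* The assumption $k\ge3$ is needed, since constant degree suffices for two components [BK20, Lemma 5.5].

**All bounded moment relaxations.** The obstruction does not depend on which properties of Gaussians the constraints express.

**Definition 1.2 (Moment Tests).** A *moment test* $\mathcal T$ of order $s$ is a finite system of polynomial equations and non-strict inequalities. Its variables are $m=(m_a)_{a\in\mathbb N^d,\,|a|\le s}$ and auxiliary variables $y$. A value of $y$ is a *witness* for a distribution if it satisfies $\mathcal T$ together with that distribution's moments. The test is *bounded* if the Gaussians $N_\lambda$, $0<\lambda\le1$, all have witnesses in one bounded set.

On input $x_1,\dots,x_n$, the relaxation $\mathcal A(\mathcal T,\varepsilon)$ has variables $w,b,x',y$. Its constraints are
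$$w_i^2=w_i,\quad \sum_i w_i=\frac nk,\quad b_i^2=b_i,\quad\sum_i b_i=(1-\varepsilon)n,\quad b_i(x_i'-x_i)=0,$$
together with $\mathcal T$, in which $m_a$ stands for $\frac kn\sum_iw_i(x_i')^a$. We assume that $\varepsilon n$ is an integer.

**Theorem 1.3 (Bounded Tests).** *For every bounded moment test $\mathcal T$, every $k\ge3$ and every $\varepsilon\in(0,1/4)$, there are $c,\lambda_0>0$ with the following property. Take components $N_{\lambda_0\sigma_r}$, with $\sigma_r$ as in Theorem 1.1. With probability at least $0.99$, for every integer $2\le t\le c\min\{\log\kappa,n\}$, some degree-$2t$ pseudo-expectation satisfies $\mathcal A(\mathcal T,\varepsilon)$ and (1.1).*

**Refuting versus deriving.** Our last theorem shows that the gap noticed in [BK20] can be as large as possible. It concerns a system $\mathcal L$ on the line, defined in Section 4, whose only variables are $w_1,\dots,w_n$. The system consists of the Boolean axioms, the cardinality constraint and one anti-concentration inequality.

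**Theorem 1.4 (Refuting and Deriving).** *Fix $\delta\in(0,1/100)$, and let $n,\kappa$ be large enough in terms of $\delta$. Sample from three centered Gaussians on $\mathbb R$ with variances $\kappa^{-1},\kappa^{-1/2},1$. With probability at least $0.99$, each true cluster satisfies $\mathcal L$ and the following hold, with constants depending only on $\delta$.*

1. *$\mathcal L\cup\{w(C_1)w(C_2)\ge3\delta\}$ has a refutation of degree $O(1)$.*
2. *$\mathcal L$ derives $w(C_1)w(C_2)\le8\delta$ in degree $O(\min\{\log\kappa,n\})$.*
3. *Deriving even $w(C_1)w(C_2)\le\frac14-\delta$ requires degree $\Omega(\min\{\log\kappa,n\})$.*
4. *After adding a variable for the reciprocal of the second moment, the bound in (2) has a derivation of degree $O(1)$.*

The bound $\frac14$ already follows from the cardinality constraint and the Boolean axioms.

**Scope.** These are lower bounds on relaxations, and the instances themselves are easy. Theorems 1.1 and 1.3 need $\varepsilon>0$ in the relaxation; Theorem 1.4 does not. Relaxations with a variable for $\Sigma^{-1/2}$, as in [DHKK20], are not bounded. We do not know whether they derive all intersection bounds in a degree independent of both $\kappa$ and $d$.

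### 1.2 Related Work

A similar logarithm, in the inverse accuracy, appears in the exponent for list-decodable subspace recovery [BK21]. Ivkov and Kothari [IK22] identify this type of loss as the bottleneck of rounding a single relaxation, and bypass it by iterating. We know of no earlier proof that the loss is necessary. The SoS lower bounds for mixtures in [DKPP24] have a different source, namely a shortage of samples. Kunisky and Yu [KY26] study the SoS degree of another kind of elementary reasoning, that of linear algebra.

The closest precedents for our mechanism are in optimization. Stengle [Ste96] used polynomial growth estimates to bound certificate degrees from below. For minimum knapsack, a constraint violated by a tiny amount is known to survive many levels of the hierarchy [KLM17, KPW21]. Our argument on the line adapts this phenomenon to random samples. The knapsack functional is Grigoriev's [Gri01]. Its diagonalization by harmonic polynomials is due to Blekherman (see [LPWY16]) and to Filmus and Mossel [FM19]. Parts (1) and (2) of Theorem 1.4 follow the arguments of [BK20], and we include them to make the separation self-contained.

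## 2 Overview

Suppose that $C_3$ has width $1$ and that $C_1,C_2$ have width at most $\sigma\ll1$.

**Hiding a small violation.** A pseudo-expectation need not satisfy a constraint $g\ge0$ pointwise. It needs only $\tilde{\mathbb E}[gp^2]\ge0$ for polynomials $p$ of degree about $t$. Anti-concentration constraints are homogeneous in the data. A random half of $C_1\cup C_2$ therefore violates them by only a power of $\sigma$, while sets close to $C_3$ satisfy them with constant slack.

We mix these two kinds of sets. The violation can be exposed only by a polynomial that is much larger on the first kind than on the second. To prevent this, we let the sets near $C_3$ include a small and *varying* number of narrow points. A polynomial of degree $t$ then grows by at most $2^{O(t)}$ in passing from the second kind to the first. Hence $t$ must be of order $\log(1/\sigma)$.

**Auxiliary variables.** This argument does not cover $\mathcal A_{rob}$. That system has variables for a square root of the covariance and for SoS certificates, and a set that mixes two clusters has no certificate.

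Instead, we make the selected set have exactly the moments of $N_\lambda$. The auxiliary variables can then be set to a true witness for $N_\lambda$. The relaxation may move an $\varepsilon$-fraction of the points, so we move some to fixed *anchors*, with many copies of each. Prescribing the moments then amounts to prescribing how many copies of each anchor are selected. These numbers need not be integers, and Grigoriev's functional allows this.

For $\lambda$ near $1$, the counts lie well inside their range and the functional is positive. For $\lambda=0$ we select narrow points and claim that their width is exactly zero. Some counts may now be slightly negative, so positivity fails, but only by $O(\sigma)$. We absorb this error by extrapolating along the curve of witnesses.

## 3 Preliminaries

We write $n'=n/k$ and $(r)_j=r(r-1)\cdots(r-j+1)$.

Consider a system $\{e_i=0\}\cup\{g_j\ge0\}$. A *derivation* of $f\ge0$ in degree $2t$ writes $f$ as a sum of terms $e_ih$ and $gp^2$, each of degree at most $2t$. Here $g$ ranges over products of the $g_j$, including the empty product. A *refutation* is a derivation of $-1\ge0$.

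A degree-$2t$ *pseudo-expectation* satisfying the system is a linear functional with $\tilde{\mathbb E}1=1$ that vanishes on terms of the first type and is nonnegative on terms of the second. It is nonnegative on everything derivable in degree $2t$.

We use two standard facts about derivations. A univariate polynomial that is nonnegative on an interval or half-line can be derived from the defining inequalities, in its own degree plus $O(1)$ (Markov–Lukács). An inequality valid on the solutions of a constant-degree system in $n$ Boolean variables can be derived in degree $2n+O(1)$.

**Fact 3.1 (Product Measures, see [O'D14]).** *Let $u\in\{0,1\}^n$ have independent coordinates with mean vector $\pi$. Let $c$ be multilinear of degree at most $t$. Then*
$$\mathbb E\,c(u)^2=\sum_{|I|\le t}(\partial_Ic(\pi))^2\prod_{i\in I}\pi_i(1-\pi_i).$$
*If every $\pi_i$ lies in $[\eta,1-\eta]$, then $\mathbb E\,c^4\le(9/\eta)^t(\mathbb E\,c^2)^2$.*

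**The knapsack functional.** Take disjoint blocks of Boolean variables, indexed by $z$, with sizes $N_z$ and sums $S_z$. For a real vector $r=(r_z)$, define $\Lambda_r$ on a multilinear monomial with $j_z$ variables from block $z$ to be $\prod_z(r_z)_{j_z}/(N_z)_{j_z}$. Extend it linearly, modulo the Boolean axioms. For integers $0\le r_z\le N_z$, this is the uniform expectation subject to $S_z=r_z$. Put
$$\psi_j(r;N)=\frac{(r)_j\,(N-r)_j}{(N)_{2j}} .$$

**Lemma 3.2 (Diagonalization).**

1. *$\Lambda_r((S_z-r_z)f)=0$ whenever $f$ has degree less than $N_z$ in block $z$.*
2. *Let $p$ have degree $t<\min_zN_z/2$ in the block variables and in further variables $v$. There are polynomials $P_\nu(r,v)$ of degree at most $t$ such that*
$$\Lambda_r(p^2)=\sum_\nu P_\nu(r,v)^2\,\Psi_\nu(r).$$
*Each $\Psi_\nu$ is a product $\prod_z\psi_{j_z}(r_z;N_z)$ with $\sum_zj_z\le t$.*
3. *Let $0<\alpha\le\frac14$ and $1\le j\le\alpha N/2$. If $r/N\in[\alpha,1-\alpha]$, then $(\alpha/2)^{2j}\le\psi_j(r;N)\le1$. If $|r|\le N/8$, then $|\psi_j(r;N)|\le2|r|/N$.*

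**Lemma 3.3 (Extrapolation).** *Let $\omega$ be uniform on $e+1$ equally spaced points of $[0,R]$ that span a length of at least $\gamma R$. Every polynomial $F$ of degree at most $e$ satisfies $|F(0)|\le(12/\gamma)^e\,\mathbb E_\omega|F|$.*

Both lemmas are proved in Section 7.

## 4 Intersection Bounds on the Line

In this section we prove Theorem 1.4. Constants may depend on $\delta$. Put $\sigma=\kappa^{-1/4}$, so that the standard deviations are $(\sigma_1,\sigma_2,\sigma_3)=(\sigma^2,\sigma,1)$.

**Constraint system.** Choose an even polynomial $q$, of degree $2a$, with $q(0)=1$ and $\mathbb E_{\mathcal N(0,1)}q^2\le\delta/2$. For the orthonormal Hermite polynomials $h_j$, the choice
$$q=\frac{\sum_{j\le2a}h_j(0)h_j}{\sum_{j\le2a}h_j(0)^2}$$
works for large $a$, because $\sum_jh_j(0)^2$ diverges. Let $\bar q(x,V)=V^aq(x/\sqrt V)$, which is a polynomial. Set
$$V=\frac1{n'}\sum_iw_ix_i^2,\qquad g=\delta V^{2a}-\frac1{n'}\sum_iw_i\,\bar q(x_i,V)^2,$$
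$$\mathcal L=\Big\{w_i^2=w_i,\quad\sum_iw_i=n',\quad g\ge0\Big\}.$$

We condition on two events for each rescaled cluster $C_r/\sigma_r$. Its first $8a$ moments are within a small constant of the Gaussian ones, and at most a $\delta$-fraction of its points lie in $(-\delta,\delta)$. Together these have probability at least $0.99$ for large $n$, whatever $\kappa$ is. By homogeneity, each true cluster then satisfies $\mathcal L$.

### 4.1 The Lower Bound

*Proof of Theorem 1.4(3).* The polynomial $g$ is a function of the first $4a$ moments of the selected set, and it is at least $\delta/2$ at the moments of $\mathcal N(0,1)$. By Cauchy–Schwarz, removing $2\gamma n'$ points from $C_3$ changes these moments by $O(\sqrt\gamma)$. Points of $C_1\cup C_2$ contribute $O(\sigma^l)$ to the $l$th moment. So there is a constant $\gamma\in(0,1/4)$ such that, for Boolean $w$ with $n'$ ones,

- $g(w)\ge\delta/4$ if $w$ omits at most $2\gamma n'$ points of $C_3$;
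- $|g(w)|\le C\sigma^{4a}$ if $w$ selects no point of $C_3$.

Let $\mu_j$ be uniform over the sets with $j$ points of $C_3$ and $n'-j$ points of $C_1\cup C_2$. Let $t\le\gamma n'/4$. Take $\omega$ uniform on $2t+1$ integers in $[(1-2\gamma)n',(1-\gamma)n']$ with spacing $\lfloor\gamma n'/4t\rfloor$. They span at least $\gamma n'/4$. Define
$$\tilde{\mathbb E}=(1-\sigma)\,\mathbb E_{\mu_0}+\sigma\,\mathbb E_{j\sim\omega}\mathbb E_{\mu_j}.$$
This is a probability distribution on Boolean vectors of the right cardinality. It remains to check that $\tilde{\mathbb E}[gp^2]\ge0$ when $\deg p\le t$.

Apply Lemma 3.2 to the blocks $C_3$ and $C_1\cup C_2$, with $\alpha=\gamma/2$. Put $\Phi(j)=\sum_\nu P_\nu(j,n'-j)^2$, a nonnegative polynomial of degree at most $2t$. Then
$$\mathbb E_{\mu_0}p^2\le\Phi(0),\qquad\mathbb E_{\mu_j}p^2\ge(\gamma/4)^{2t}\Phi(j)\quad\text{for }j\in\operatorname{supp}\omega.$$
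Lemma 3.3 gives $\mathbb E_\omega\Phi\ge(\gamma/48)^{2t}\Phi(0)$. Therefore
$$\tilde{\mathbb E}[gp^2]\ge\Big(\frac{\sigma\delta}4\Big(\frac{\gamma^2}{192}\Big)^{2t}-C\sigma^{4a}\Big)\Phi(0),$$
which is nonnegative for $t\le c\log(1/\sigma)$. Finally,
$$\tilde{\mathbb E}[w(C_1)w(C_2)]\ge(1-\sigma)\frac{n'-1}{2(2n'-1)}>\frac14-\delta.\qquad\square$$

### 4.2 The Upper Bounds

Write $\beta_r=w(C_r)$. Let $\beta$ be the contribution to $\beta_2$ of the points with $|x_i|\ge\delta\sigma$. The Boolean axioms give $0\le\beta\le\beta_2\le\beta+\delta$ and $0\le\beta_r\le1$. Put $\zeta=\delta^{2a+1}/4$.

**Lemma 4.1 (Case Analysis, after [BK20]).** *Suppose that a system containing the Boolean axioms derives, in constant degree,*
$$\beta^{2a}\le Z\le R\qquad\text{and}\qquad(\beta_1-2\delta)Z\le\zeta,$$
*for a polynomial $Z$ and a number $R\ge1$. Then it derives $\beta_1\beta_2\le8\delta$ in degree $O(\log 2R)$.*

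*Proof.* Let $P(x)=\Pr[\mathrm{Bin}(e,x)\ge2.5\,\delta e]$, a polynomial of degree $e$ mapping $[0,1]$ to itself. By Hoeffding's inequality, some $e=O(\log2R)$ gives $P\le\zeta/R$ on $[0,2\delta]$ and $P\ge\frac12$ on $[3\delta,1]$. Put $H(x)=(x-2\delta)P(x)+2\delta\zeta/R$. On $[0,1]$ we have
$$0\le H(x)\le1,\qquad x\le3\delta+2H(x),\qquad x\le\delta+\delta^{1-2a}x^{2a}.$$
The hypotheses yield $H(\beta_1)\beta^{2a}\le H(\beta_1)Z\le2\zeta$. Hence
$$\beta_1\beta_2\le3\delta+2H(\beta_1)\big(2\delta+\delta^{1-2a}\beta^{2a}\big)\le7\delta+4\delta^{1-2a}\zeta\le8\delta.$$
Each step multiplies a bounded number of hypotheses and univariate inequalities. $\square$

*Proof of Theorem 1.4(1), (2) and (4).* Since $q(0)=1$, there is a constant $L$ with $1\le2q(x)^2+Lx^{4a}$ on $\mathbb R$. So for each $i$, the univariate inequality $V^{2a}\le2\bar q(x_i,V)^2+Lx_i^{4a}$ holds for $V\ge0$. Multiply it by $w_i/n'$, sum over $C_r$, and use $g\ge0$. This gives
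$$(\beta_r-2\delta)V^{2a}\le C\sigma_r^{4a}.\tag{4.1}$$
Set $Z=V^{2a}/(\delta\sigma)^{4a}$. We derive three inequalities in constant degree:

- $Z\ge\beta^{2a}$, because $V\ge\delta^2\sigma^2\beta$;
- $(\beta_1-2\delta)Z\le\zeta$, by (4.1) with $r=1$ and $\sigma$ small;
- $Z\le O(\kappa^a)$, by summing (4.1) over $r$ and using $\sum_r\beta_r=1$.

For (1), the axiom $\beta_1\beta_2\ge3\delta$ gives $\beta_1\ge3\delta$ and $\beta\ge\delta$. Then $(\beta_1-2\delta)Z\ge\delta^{2a+1}=4\zeta$, a contradiction.

For (2), Lemma 4.1 gives degree $O(\log\kappa)$. The inequality is thus valid on all solutions, so degree $O(n)$ also suffices.

For (4), add the constraint $yV=1$. The square $Y=(\delta\sigma)^{4a}y^{2a}$ satisfies $YZ=1$. Multiplying the second inequality by $\beta^{2a}Y$ and using the first gives
$$(\beta_1-2\delta)\beta^{2a}\le\zeta\beta^{2a}Y\le\zeta.$$
Now apply Lemma 4.1 with $\beta^{2a}$ in place of $Z$ and with $R=1$. $\square$

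## 5 Lower Bounds for Outlier-Robust Relaxations

We now prove a theorem that implies Theorems 1.1 and 1.3. Let $m(\lambda)$ be the moment vector of $N_\lambda$.

**Definition 5.1 (Tame Tests).** A moment test is *tame* if there are witnesses $y(\lambda)$ for $N_\lambda$, $0\le\lambda\le1$, such that the curve $\Gamma(\lambda)=(\lambda,m(\lambda),y(\lambda))$ has the following property. For each closed interval $J\subset[0,1]$ of positive length there is a constant $L_J$ such that, for every $e\ge1$, some finitely supported distribution $\omega$ on $J$ satisfies
$$|F(\Gamma(0))|\le L_J^{\,e}\ \mathbb E_{\lambda\sim\omega}|F(\Gamma(\lambda))|\quad\text{for all polynomials $F$ of degree at most }e.\tag{5.1}$$

**Theorem 5.2 (Lower Bound for Tame Tests).** *Let $k\ge3$ and $\varepsilon\in(0,1/4)$. Let $\mathcal T$ be a tame test of even order $s\ge2$ whose constraints have degree at most $D$. There is $c>0$, depending only on $k,\varepsilon,s,D$ and the constants $L_J$, with the following property.*

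*Let component $k$ be $N_1$. For $r<k$, let component $r$ be $\mathcal N(\mu_r,\sigma_r^2)\times\mathcal N(0,I_{d-1})$, where $|\mu_r|,\sigma_r\le\sigma$ and $0<\sigma<1$. With probability at least $0.99$, for every integer*
$$2\le t\le c\min\{\log(1/\sigma),\ n/d^{12s}\},$$
*some degree-$2t$ pseudo-expectation satisfies $\mathcal A(\mathcal T,\varepsilon)$ and (1.1).*

By taking $c$ small, we may assume that $\sigma$ is small and that $n/d^{12s}$ is large.

### 5.1 The Construction

**Anchors.** Write a point of $\mathbb R^d$ as $(\xi,v)\in\mathbb R\times\mathbb R^{d-1}$. Let $\xi_0=0,\xi_1,\dots,\xi_s$ be the zeros of the Hermite polynomial of degree $s+1$, and let $\ell_0,\dots,\ell_s$ be their Lagrange polynomials. The Gauss quadrature weights $\gamma_j=\mathbb E_{\mathcal N(0,1)}\ell_j$ are positive. For the other coordinates we use the following lemma, proved in Appendix A.

**Lemma 5.3 (Interpolation Points).** *There are $M=O_s(d^{4s})$ points $v_l\in\mathbb R^{d-1}$ and polynomials $K_l$ of degree at most $s$ such that $f=\frac1M\sum_lf(v_l)K_l$ for all $f$ of degree at most $s$. Under $\mathcal N(0,I_{d-1})$, they satisfy $|\mathbb EK_l-1|\le0.1$ and $\mathbb EK_l^2\le M$.*

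The anchors are the points $z=(\xi_j,v_l)$. Call $z$ *central* if $j=0$. With $\phi_z(\xi,v)=\ell_j(\xi)K_l(v)$, every polynomial $f$ of degree at most $s$ satisfies
$$f=\frac1M\sum_zf(z)\,\phi_z.\tag{5.2}$$

Let
$$N=\Big\lfloor\frac{\varepsilon n'}{(s+1)M}\Big\rfloor,\qquad\theta=\frac{MN}{n'}\in\Big[\frac{\varepsilon}{2(s+1)},\frac\varepsilon{s+1}\Big].$$
Before drawing the sample, reserve disjoint blocks of $N$ indices of $C_1$, one for each anchor. Set $x_i'=z$ on the block of $z$, and set $x_i'=x_i$ elsewhere. At most $\varepsilon n'$ points move, so we can fix $b$ to satisfy its constraints. Let $W=C_k$, and let $T$ be the set of unreserved indices of $C_1\cup\dots\cup C_{k-1}$.

**Forcing the moments.** For $u\in\{0,1\}^{T\cup W}$, define
$$r_z(\lambda,u)=\frac1M\Big(n'\,\mathbb E_{N_\lambda}\phi_z-\sum_{i\in T\cup W}u_i\phi_z(x_i)\Big).$$
This is linear in $(m(\lambda),u)$. Define a functional $\Lambda_{\lambda,u}$ in two steps. First substitute the fixed $x',b$, the witness $y(\lambda)$, and $w_i=u_i$ for $i\in T\cup W$. Then apply $\Lambda_{r(\lambda,u)}$ to the blocks.

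After the substitution, (5.2) gives
$$\sum_iw_if(x_i')-n'\,\mathbb E_{N_\lambda}f=\sum_zf(z)\,(S_z-r_z)\qquad(\deg f\le s).$$
By Lemma 3.2(1), we may therefore replace each moment by its Gaussian value, one factor at a time. For all polynomials $g(m,y)$ and $h$ with $\deg g+\deg h\le N$,
$$\Lambda_{\lambda,u}\big(g(m,y)\,h\big)=g\big(m(\lambda),y(\lambda)\big)\,\Lambda_{\lambda,u}(h).\tag{5.3}$$
In particular, $\Lambda_{\lambda,u}$ satisfies every equation of the relaxation in this range of degrees. The cardinality constraint is the case $f=1$.

**Choosing the other points.** Let $\pi_\lambda$ be the product measure on $u$ with
$$\Pr[u_i=1]=\begin{cases}\lambda\,(1-\theta/2),&i\in W,\\[2pt](1-\lambda)(1-\theta/2)\,n'/|T|,&i\in T.\end{cases}$$
We also write $\pi_\lambda$ for its mean vector, which is affine in $\lambda$. The next lemma is a concentration estimate, proved in Appendix A.

**Lemma 5.4 (The Counts Are in Range).** *There are constants $\alpha\in(0,\frac14]$, $\eta\in(0,\varepsilon]$ and $c_1,C_1>0$, depending only on $k,\varepsilon,s$, with the following property. Let $J=[1-2\eta,1-\eta]$. Call $u$ **safe** for $\lambda\in J$ if $r_z/N\in[\alpha,1-\alpha]$ for all $z$. Call $u$ safe for $\lambda=0$ if this holds for central $z$ and $|r_z|/N\le C_1\sigma$ for all other $z$.*

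*If $\sigma\le c_1$ and $n\ge M^3/c_1$, then with probability at least $0.99$ the sample satisfies*
$$\Pr_{u\sim\pi_\lambda}[u\text{ is not safe for }\lambda]\le\exp(-c_1n/M^2)\qquad\text{for all }\lambda\in J\cup\{0\}.$$

For $\lambda\in J\cup\{0\}$, let $E_\lambda$ be the average of $\Lambda_{\lambda,u}$ over $u\sim\pi_\lambda$, conditioned on $u$ being safe. Take $\omega$ from (5.1) for this $J$ and for $e=2t(D+1)$. With $\rho=\varepsilon$, our pseudo-expectation is
$$\tilde{\mathbb E}=(1-\rho)\,E_0+\rho\ \mathbb E_{\lambda\sim\omega}E_\lambda.\tag{5.4}$$

### 5.2 Analysis

Since $M=O(d^{4s})$, a small enough $c$ ensures that $t\le\alpha N/2$ and $2t(D+1)\le N$. The key estimate compares the negative part of $E_0$ with the positive functionals $E_\lambda$.

**Lemma 5.5 (Comparison).** *Let $\deg p\le t$, and let $g$ be a product of at most $2t$ inequality constraints of $\mathcal T$. There is a function $\Phi\ge0$ on $[0,1]$, given by a polynomial of degree at most $2t(D+1)$ in $\Gamma(\lambda)$, such that*
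$$E_0[gp^2]\ge-4C_1\sigma\,\Phi(0),\qquad E_\lambda[gp^2]\ge c_2^{\,t}\,\Phi(\lambda)\quad(\lambda\in J).$$
*Here $c_2>0$ depends only on $k,\varepsilon,s$.*

We first deduce the theorem.

*Proof of Theorem 5.2.* We have $\tilde{\mathbb E}1=1$, and the equations hold by construction and (5.3). By Lemma 5.5 and (5.1),
$$\tilde{\mathbb E}[gp^2]\ge\Big(\rho\,c_2^{\,t}L_J^{-2t(D+1)}-4C_1\sigma\Big)\Phi(0).$$
This is nonnegative for $2\le t\le c\log(1/\sigma)$. So (5.4) is a degree-$2t$ pseudo-expectation satisfying the relaxation.

For distinct $i,i'\in T$, Lemma 5.4 gives
$$E_0[w_iw_{i'}]\ge\frac{(1-\theta/2)^2}{(k-1)^2}-\exp(-c_1n/M^2)\ge\frac{1-2\varepsilon}{(k-1)^2},$$
and $E_\lambda[w_iw_{i'}]\ge0$. Every other pair satisfies $\tilde{\mathbb E}[w_iw_{i'}]=\tilde{\mathbb E}[(w_iw_{i'})^2]\ge0$. The set $T$ contains all of $C_2,\dots,C_{k-1}$ and at least a $(1-\varepsilon)$-fraction of $C_1$. Since $(1-\varepsilon)^2(1-2\varepsilon)\ge1-4\varepsilon$, we obtain (1.1). $\square$

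*Proof of Lemma 5.5.* Write $g(\lambda)=g(m(\lambda),y(\lambda))$. This is nonnegative because $y(\lambda)$ is a witness. By (5.3) and Lemma 3.2(2),
$$\Lambda_{\lambda,u}(gp^2)=g(\lambda)\sum_\nu c_\nu(\lambda,u)^2\,\Psi_\nu(r(\lambda,u)).\tag{5.5}$$
Here $c_\nu(\lambda,u)=P_\nu(r(\lambda,u),u,y(\lambda))$ is a polynomial of degree at most $t$ in $(\Gamma(\lambda),u)$. We take it to be multilinear in $u$. With derivatives taken in $u$, define
$$\Phi(\lambda)=g(\lambda)\sum_\nu\sum_{|I|\le t}\big(\partial_Ic_\nu(\lambda,\pi_\lambda)\big)^2.$$
This has the stated degree because $\pi_\lambda$ is affine in $\lambda$.

*The case $\lambda=0$.* Let $u$ be safe, and apply Lemma 3.2(3). The factors of $\Psi_\nu$ at central anchors lie in $[0,1]$. Each other factor either equals $1$ or has absolute value at most $2C_1\sigma<1$. So $\Psi_\nu\ge-2C_1\sigma$. Conditioning on safety at most doubles the expectation of $c_\nu^2$, and Fact 3.1 gives
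$$g(0)\sum_\nu\mathbb E_{\pi_0}c_\nu^2\le\Phi(0).$$
Substituting in (5.5) proves the first inequality.

*The case $\lambda\in J$.* For safe $u$, Lemma 3.2(3) gives $\Psi_\nu\ge(\alpha/2)^{2t}$. All marginals of $\pi_\lambda$ lie in $[\eta',1-\eta']$, where $\eta'=\eta/2k$. By Cauchy–Schwarz, Fact 3.1 and the bound on $t$,
$$\mathbb E_{\pi_\lambda}\big[c_\nu^2\,\mathbf 1_{\text{not safe}}\big]\le(9/\eta')^{t/2}\exp(-c_1n/2M^2)\,\mathbb E_{\pi_\lambda}c_\nu^2\le\tfrac12\,\mathbb E_{\pi_\lambda}c_\nu^2.$$
So conditioning at most halves the expectation of $c_\nu^2$. The identity in Fact 3.1 now yields
$$E_\lambda[gp^2]\ge\tfrac12(\alpha/2)^{2t}(\eta'/2)^t\,\Phi(\lambda).\qquad\square$$

**Remark 5.6 (The Objective Does Not Help).** The algorithm of [BK20] minimizes $\|\tilde{\mathbb E}w\|_2^2$, which is always at least $n/k^2$, and then rounds $\tilde{\mathbb E}ww^\top$. Our positivity proof also works with $\rho=1/k$. Then $\tilde{\mathbb E}w_i\le(1+O(\varepsilon))/k$ on $T\cup W$, and there are at most $\varepsilon n/k$ other indices. The objective is therefore within a factor $1+O(k\varepsilon)$ of its minimum. Yet each $\pi_\lambda$ is exchangeable on $T$. So the off-diagonal entries of $\tilde{\mathbb E}ww^\top$ on $T\times T$ are all equal, up to $O(\exp(-c_1n/M^2))$.

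## 6 Tame Tests

It remains to check Definition 5.1 in two cases. We may always increase the order of a test to make it even.

*Proof of Theorem 1.1.* Besides the subset and intersection constraints, $\mathcal A_{rob}$ has auxiliary variables $\mu,\Sigma,\Pi,U$. Its equations make $\mu,\Sigma$ the mean and covariance of the selected set, and impose $\Pi=UU^\top$ and $\Pi^2=\Sigma$.

Each remaining constraint says that a certain polynomial, in a vector $v$ or a matrix $Q$, equals a sum of squares $\sum_jR_j^2$. The coefficients of the $R_j$ are further auxiliary variables. These polynomials are built by averaging over pairs $x,x'$ of selected points:

- the anti-concentration constraints use only $\langle x-x',v\rangle$ and $v^\top\Sigma v$;
- the hypercontractivity and variance constraints use only $(x-x')^\top Q(x-x')$ and $\|\Pi Q\Pi\|_F^2$.

Thus $\mathcal A_{rob}=\mathcal A(\mathcal T,\varepsilon)$ for a moment test whose order and degree do not depend on $d$. Its constants and normalizations do not matter here. We use only that $\mathcal N(0,I)$ passes the test, with certificates $R_j^0$, as the algorithm requires [BK20, Section 8].

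By a change of variables, $N_\lambda$ has the witness
$$\mu=0,\qquad U=\mathrm{diag}(\sqrt\lambda,1,\dots,1),\qquad\Pi=U^2,\qquad\Sigma=U^4,$$
with certificates $R_j^0(\Pi v)$ and $R_j^0(\Pi Q\Pi)$. Every coordinate of $\Gamma(\lambda)$ is then a polynomial in $\sqrt\lambda$, of degree at most some $D'$ independent of $d$. The image of $J$ under the square root has length at least $|J|/2$. So Lemma 3.3 gives (5.1) with $L_J=(24/|J|)^{D'}$. Apply Theorem 5.2 with $\sigma=\kappa^{-1/(2k-2)}$. $\square$

For general tests we use two classical results.

**Fact 6.1 (Curve Selection [BCR98, Proposition 8.1.13]).** *Let $p$ lie in the closure of a semialgebraic set $A$. There is an analytic semialgebraic map $\chi$ on $(-1,1)$ with $\chi(0)=p$ and $\chi((0,1))\subset A$.*

**Fact 6.2 (Bernstein–Walsh Inequality on Curves [Sad83]).** *Let $\mathcal C$ be an irreducible complex affine algebraic curve. Let $K\subset\mathcal C$ be a compact non-polar set, for example a nondegenerate arc. For each $p\in\mathcal C$ there is $L\ge1$ such that $|F(p)|\le L^{\deg F}\max_K|F|$ for all polynomials $F$.*

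*Proof of Theorem 1.3.* The set of pairs $(\lambda,y)$ such that $0<\lambda\le1$ and $y$ is a witness for $N_\lambda$ is semialgebraic. By boundedness, it has a limit point $(0,y_0)$. The constraints are closed, so $y_0$ is a witness for $N_0$.

Apply Fact 6.1 at this point. The $\lambda$-coordinate of the resulting arc is strictly increasing on a short initial segment, where it runs from $0$ to some $\lambda_0>0$. Rescaling the first coordinate of $\mathbb R^d$ turns $\mathcal T$ into another moment test, so we may assume $\lambda_0=1$.

We obtain a continuous curve $\Gamma$ on $[0,1]$ with an analytic semialgebraic parametrization. Its complex Zariski closure has dimension one. The closure is irreducible, because a product of analytic functions vanishes on an interval only if one factor does. Fact 6.2 therefore gives
$$|F(\Gamma(0))|\le L_J^{\,e}\max_{\lambda\in J}|F(\Gamma(\lambda))|\qquad(\deg F\le e).$$
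By finite-dimensional duality, evaluation at $\Gamma(0)$ is $L_J^{\,e}$ times a finite convex combination of signed evaluations on $\Gamma(J)$. Dropping the signs gives the distribution $\omega$ in (5.1). So the test is tame, and Theorem 5.2 applies. $\square$

## 7 Polynomial Toolkit

*Proof of Lemma 3.2.* The functional factors over blocks, so we first consider one block of size $N$.

For (1), let $|I|=j<N$. On the cube, $Sw_I=jw_I+\sum_{i\notin I}w_{I\cup\{i\}}$. Hence
$$\Lambda_r(Sw_I)=j\frac{(r)_j}{(N)_j}+(N-j)\frac{(r)_{j+1}}{(N)_{j+1}}=r\,\Lambda_r(w_I).$$

For (2), let $H_j$ be the kernel of $\sum_i\partial_i$ on homogeneous multilinear polynomials of degree $j$. In the coefficient inner product, the adjoint of this operator sends $f$ to the multilinear form of $(S-j+1)f$. Each such polynomial of degree $j$ is therefore an element of $H_j$ plus $(S-j+1)f$, with $f$ of degree $j-1$. By induction, every polynomial of degree $t$ is a combination of terms $S^ih$ with $h\in H_j$ and $i+j\le t$.

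For $j\le N/2$, the space $H_j$ is the absolutely irreducible representation of the symmetric group of shape $(N-j,j)$. The form $\Lambda_r(hh')$ is invariant under permutations. By Schur's lemma, it makes different $H_j$ orthogonal and is a scalar multiple of the inner product on each.

To find the scalar, take $h=\prod_{i\le j}(w_{2i-1}-w_{2i})$, whose squared norm is $2^j$. For $r\in\{0,\dots,N\}$, the value $\Lambda_r(h^2)$ is the probability that each pair contains exactly one selected variable. This probability is $2^j\psi_j(r;N)$. Both expressions are polynomials in $r$ of degree at most $N$, so they agree for all $r$.

For several blocks, expand $p=\sum_\nu P_\nu(S,v)h_\nu$, where the $h_\nu$ are products of orthonormal basis elements of these spaces. Part (1) replaces $S$ by $r$, and orthogonality gives (2).

For (3), write
$$\psi_j(r;N)=\prod_{i=0}^{j-1}\frac{(r-i)(N-r-i)}{(N-2i)(N-2i-1)}.$$
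Each denominator lies in $[(3N/4)^2,N^2]$. If $r/N\in[\alpha,1-\alpha]$, each numerator lies in $[(\alpha N/2)^2,N^2/4]$. If $|r|\le N/8$, the first fraction has absolute value at most $2|r|/N$, and each later one at most $\frac12$. $\square$

*Proof of Lemma 3.3.* The spacing $h$ is at least $\gamma R/e$. At $0$, the $i$th Lagrange polynomial has absolute value at most $(R/h)^e/(i!\,(e-i)!)$. These bounds sum to $(2R/h)^e/e!\le(6/\gamma)^e$. The maximum of $|F|$ over the nodes is at most $e+1\le2^e$ times its average. $\square$

## References

- [ABB+24] P. Anderson, M. Bafna, R.-D. Buhai, P. K. Kothari, D. Steurer. Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures. arXiv:2411.12438.
- [BCR98] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.
- [BDJ+22] A. Bakshi, I. Diakonikolas, H. Jia, D. M. Kane, P. K. Kothari, S. S. Vempala. Robustly learning mixtures of $k$ arbitrary Gaussians. STOC 2022.
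- [BK20] A. Bakshi, P. K. Kothari. Outlier-robust clustering of non-spherical mixtures. arXiv:2005.02970.
- [BK21] A. Bakshi, P. K. Kothari. List-decodable subspace recovery: dimension independent error in polynomial time. SODA 2021.
- [DHKK20] I. Diakonikolas, S. B. Hopkins, D. Kane, S. Karmalkar. Robustly learning any clusterable mixture of Gaussians. arXiv:2005.06417.
- [DKPP24] I. Diakonikolas, S. Karmalkar, S. Pang, A. Potechin. Sum-of-squares lower bounds for non-Gaussian component analysis. FOCS 2024.
- [FM19] Y. Filmus, E. Mossel. Harmonicity and invariance on slices of the Boolean cube. *Probab. Theory Related Fields*, 2019.
- [Gri01] D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. *Comput. Complexity*, 2001.
- [HL18] S. B. Hopkins, J. Li. Mixture models, robustness, and sum of squares proofs. STOC 2018.
- [IK22] M. Ivkov, P. K. Kothari. List-decodable covariance estimation. STOC 2022.
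- [KKK19] S. Karmalkar, A. Klivans, P. K. Kothari. List-decodable linear regression. NeurIPS 2019.
- [KLM17] A. Kurpisz, S. Leppänen, M. Mastrolilli. On the hardest problem formulations for the 0/1 Lasserre hierarchy. *Math. Oper. Res.*, 2017.
- [KPW21] A. Kurpisz, A. Potechin, E. Wirth. SoS certification for symmetric quadratic functions and its connection to constrained Boolean hypercube optimization. ICALP 2021.
- [KSS18] P. K. Kothari, J. Steinhardt, D. Steurer. Robust moment estimation and improved clustering via sum of squares. STOC 2018.
- [KY26] D. Kunisky, X. Yu. The sum-of-squares complexity of linear-algebraic principles. arXiv:2611.05250.
- [LPWY16] T. Lee, A. Prakash, R. de Wolf, H. Yuen. On the sum-of-squares degree of symmetric quadratic functions. CCC 2016.
- [O'D14] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.
- [RY20] P. Raghavendra, M. Yau. List decodable learning via sum of squares. SODA 2020.
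- [Sad83] A. Sadullaev. An estimate for polynomials on analytic sets. *Math. USSR-Izv.* 20, 1983.
- [Ste96] G. Stengle. Complexity estimates for the Schmüdgen Positivstellensatz. *J. Complexity*, 1996.

## Appendix A: Sampling Estimates

*Proof of Lemma 5.3.* For $d=1$, take $M=1$ and $K_1=1$. Otherwise, let $h(v)$ be the vector of orthonormal Hermite polynomials of degree at most $s$, with first entry $1$. It has at most $A=d^s$ entries. Each entry is a product of at most $s$ univariate Hermite polynomials, so $\mathbb E\|h\|^8=O_s(A^4)$.

Draw $v_1,\dots,v_M$ independently from $\mathcal N(0,I_{d-1})$, and let $G=\frac1M\sum_lh(v_l)h(v_l)^\top$. By Markov's inequality, with positive probability,
$$\|G-I\|_F=O_s(A/\sqrt M),\qquad\max_l\|h(v_l)\|=O_s(\sqrt A\,M^{1/8}).$$
Put $K_l(v)=h(v_l)^\top G^{-1}h(v)$. The interpolation identity follows from the definition of $G$. Once $\|G-I\|_F\le\frac12$, we have
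$$|\mathbb EK_l-1|=|h(v_l)^\top(G^{-1}-I)e_1|=O_s(A^{3/2}M^{-3/8}),\qquad\mathbb EK_l^2=O_s(AM^{1/4}).$$
It suffices to take $M$ to be a large multiple of $A^4$. $\square$

*Proof of Lemma 5.4.* Implicit constants depend only on $k,\varepsilon,s$. Fix $z=(\xi_j,v_l)$ and put $a_l=\mathbb EK_l\in[0.9,1.1]$. Let $\tau_j=1$ if $j=0$, and $\tau_j=\sigma$ otherwise.

On a point of $W$, the function $\phi_z$ has mean $a_l\gamma_j$ and second moment $O(M)$. Since $\ell_j(0)=\mathbf 1_{j=0}$, on a point of $T$ it has mean $a_l\mathbf 1_{j=0}+O(\sigma)$ and second moment $O(M\tau_j^2)$. Apply the Chebyshev and Markov inequalities, with a union bound over the $(s+1)M$ anchors. With probability at least $0.99$, for all $z$,
$$\begin{aligned}\operatorname{avg}_W\phi_z&=a_l\gamma_j+O(M/\sqrt n),&\operatorname{avg}_W\phi_z^2&=O(M^2),\\ \operatorname{avg}_T\phi_z&=a_l\mathbf 1_{j=0}+O(\sigma+\tau_jM/\sqrt n),&\operatorname{avg}_T\phi_z^2&=O(M^2\tau_j^2).\end{aligned}$$

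Fix such a sample. By the definitions of $r_z$ and $\pi_\lambda$,
$$\theta\,\mathbb E_{\pi_\lambda}\frac{r_z}N=\mathbb E_{N_\lambda}\phi_z-\Big(1-\frac\theta2\Big)\big(\lambda\operatorname{avg}_W\phi_z+(1-\lambda)\operatorname{avg}_T\phi_z\big).$$
The function $\lambda\mapsto\mathbb E_{N_\lambda}\phi_z$ is $O(1)$-Lipschitz on $[0,1]$. It equals $a_l\gamma_j$ at $1$ and $a_l\mathbf 1_{j=0}$ at $0$. Therefore
$$\mathbb E_{\pi_\lambda}\frac{r_z}N=\begin{cases}a_l\gamma_j/2+O(\eta+M/\sqrt n),&\lambda\in J,\\ a_l/2+O(\sigma+M/\sqrt n),&\lambda=0,\ j=0,\\ O(\sigma),&\lambda=0,\ j\ge1.\end{cases}$$
Set $\alpha=\min_j\gamma_j/8$. For small enough $\eta$ and $c_1$, the means in the first two cases lie in $[2\alpha,1-2\alpha]$.

The variable $r_z/N$ is affine in $u$, and its squared coefficients sum to $O(M^2/n)$. By Hoeffding's inequality, it deviates from its mean by more than $\alpha$ with probability at most $2\exp(-\Omega(n/M^2))$. In the third case $u$ vanishes on $W$, and the remaining squared coefficients sum to $O(\sigma^2M^2/n)$. So the same probability bound holds there for a deviation of $\sigma$. A union bound over the anchors completes the proof, since $n\ge M^3/c_1$. $\square$
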